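# Braids, Trial-and-Error and Confluence: a Proof by Maximality

Claude

*Autonomous unpublished manuscript*

**Abstract: Berthier proved that, in a finite Constraint Satisfaction Problem (CSP) with fixed binary links, every elimination made by Trial-and-Error (T&E) after the basic rules have been exhausted can be made by a zt-braid. His proof converts a run of the procedure into a braid, step by step. We give a simpler proof, based on one observation: a longest partial braid either extends to a braid or describes a state beyond which the trial cannot go. The same argument bounds the length of the braid by the number of variables. As a result, Berthier's other general theorem, the confluence of the braid resolution theories, becomes a corollary, and its case analysis on the elements of a braid is no longer needed.**

**Keywords:** constraint satisfaction problem, resolution rule, braids, Trial-and-Error, confluence, fixed point, Sudoku.

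## I. INTRODUCTION

In the framework of [1], a candidate of a finite CSP can be discarded by exhibiting a pattern that excludes it. It can also be discarded by assuming it and propagating this assumption to a contradiction. The main theorem of [2] says that one pattern, the zt-braid, can replace the second method.

The proof in [2], like the one in the book [3, Theorem 5.7], follows a failed trial and builds a cell for each assertion. These are the only proofs we know. The confluence of the braid theories is proved separately in [2], by repairing a braid after each kind of event that can affect it.

We work in the opposite direction: we start from a longest partial braid and use it to bound the trial. Both theorems, and the notion of a partial braid, are Berthier's. Our only auxiliary tool is the standard fact that propagation cannot go past a fixed point (see Apt [4, 5]), which we prove in the form needed. No result of these works is assumed.

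Sections II and III recall the basic rules and the braids. Section IV proves the T&E theorem, and section V deduces confluence from it.

## II. THE BASIC RULES IN A GENERAL CSP

*A. Labels, links and knowledge states*

A CSP is described by a finite set of *labels* (the elementary assignments), a symmetric and irreflexive relation "*linked*" expressing direct contradiction, and finitely many *variables*. A variable is identified with its set of labels, any two of which are linked. Variables may share labels. In Sudoku, the label nrc belongs to four variables, of types rc, rn, cn and bn. We never need to assume that each label belongs to some variable.

Definition: a label is *compatible* with a set of labels if it is linked to none of them.

Definition: a *knowledge state* is a pair $K=(V_K,D_K)$ of sets of labels with $V_K\subseteq D_K$. The labels in $D_K$ are *possible*. Those in $V_K$ are the *values*, and the other possible labels are the *candidates*. We write $H\le K$ if $V_H\subseteq V_K$ and $D_K\subseteq D_H$.

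*B. The Basic Resolution Theory*

The Basic Resolution Theory (BRT) has three rules:

– ECP: delete a candidate that is linked to a value;

– S: if the only possible label of a variable is a candidate, make it a value;

– CD: if a variable has no possible label, or if two values are linked, stop; the state is *contradictory*.

As in [2], all explicitly inconsistent states are identified. We have spelled out that two linked values make such a state. This can only add failed trials, so Theorem 1 below also holds if CD tests only for empty variables.

Definition: a state is *quiescent* if none of the three rules applies. Equivalently:

(Q1) no possible label is linked to a value;

(Q2) every variable has a value or at least two candidates.

***Lemma: if $H\le K$ and $K$ is quiescent, then every state reached from $H$ by BRT is $\le K$ and is not contradictory.***

Proof: it is enough to consider one step from $H$. By (Q1), a label linked to a value of $H$ is not possible in $K$. So ECP deletes nothing in $D_K$, and no two values of $H$ are linked. By (Q2), a variable with at most one possible label in $H$ has exactly one, which is a value of $K$. So no variable is empty in $H$, and S asserts only values of $K$. qed.

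## III. ZT-BRAIDS IN A GENERAL CSP

Fix a state and a possible label $Z$, and write $R_0=Z$.

Definition: a *partial braid* of length $m\ge 0$ on $Z$ is a sequence of *cells* $\{L_1\,R_1\},\dots,\{L_m\,R_m\}$ such that, for each $k$:

– $L_k$ and $R_k$ are candidates of a variable $X_k$ that has no value;

– $L_k$ is linked to one of $R_0,\dots,R_{k-1}$;

– $R_k$ is the only candidate of $X_k$ compatible with $\{R_0,\dots,R_{k-1}\}$.

Definition: a *zt-braid* (or *braid*) of length $m+1$ on $Z$ is such a sequence followed by a candidate $L_{m+1}$ of a variable $X_{m+1}$ that has no value and no candidate compatible with $\{R_0,\dots,R_m\}$. In particular, $L_{m+1}$ is linked to one of $R_0,\dots,R_m$.

The *braid rule* deletes a candidate on which there is a braid. The resolution theory $M_n$ consists of BRT and the rule for braids of length at most $n$. Their union is $M_\infty$.

Definition: a braid or partial braid is *proper* if no $X_k$ contains any of $R_0,\dots,R_{k-1}$. Its variables are then all different, so its length is at most the number of variables of the CSP.

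## IV. BRAIDS VS TRIAL-AND-ERROR IN A GENERAL CSP

*A. The T&E procedure*

Definition: a *trial* of a possible label $Z$ from a state $H$ starts in $(V_H\cup\{Z\},D_H)$ and applies BRT, in any order, until the state is quiescent or contradictory. In the second case the trial *fails*.

The T&E procedure applies BRT to an instance. Whenever the current state is quiescent, it deletes a candidate having a failed trial, if there is one, and resumes.

*B. The T&E theorem*

***Theorem 1: let $K$ be a quiescent state and $Z$ a possible label of $K$. If a trial of $Z$ from $K$, or from any state $H\le K$, fails, then there is a proper braid on $Z$ in $K$.***

Proof: take a longest proper partial braid on $Z$ in $K$, of length $m\ge0$. Put

$$A=V_K\cup\{R_0,\dots,R_m\},\qquad W=\{x\in D_K : x \text{ is compatible with } A\}.$$

By (Q1) for $K$, a label of $D_K$ lies outside $W$ exactly when it is linked to one of $R_0,\dots,R_m$. This is the case for no value of $K$ and for no $R_k$, so $A\subseteq W$.

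Thus $(A,W)$ is a state, it satisfies (Q1), and the trial starts in a state $\le(A,W)$. Since the trial fails, the Lemma shows that $(A,W)$ violates (Q2): some variable $X$ contains no element of $A$ and at most one element of $W$.

By (Q2) for $K$, this variable has at least two candidates in $K$, so one of them, $L$, lies outside $W$. If $X\cap W$ were $\{R\}$, the cell $\{L\,R\}$ would give a longer proper partial braid. Hence $X\cap W$ is empty, and $L$ completes a proper braid. qed.

***Corollary (Berthier's T&E theorem): for any instance of a finite CSP, every elimination made through a trial by the T&E procedure can be made by a braid in the same state. Every instance solved by T&E is solved by $M_\infty$.***

Proof: the procedure makes its trials from quiescent states, so Theorem 1 applies to each of these eliminations. Replacing them by braid eliminations gives a resolution path in $M_\infty$ through the same states. qed.

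For completeness, we also prove the easy converse.

***Theorem 2: if there is a braid on $Z$ in a state $H$, then every trial of $Z$ from $H$ fails.***

Proof: suppose a trial ends in a quiescent state $K$. Then $R_0$ is a value of $K$. If $R_0,\dots,R_{k-1}$ are values of $K$, then (Q1) leaves $X_k$ no possible label other than $R_k$, so $R_k$ is a value by (Q2). By induction all the $R_k$ are values of $K$. Then (Q1) leaves the last variable of the braid no possible label, contrary to (Q2). qed.

*C. Comments on the theorem and its proof*

Quiescence is built into the definition of solving by T&E in [2], so we have added no hypothesis. Theorem 1 also covers a failed trial of $Z$ from an arbitrary state $H$. If one applies BRT to $H$, it finds a contradiction, or deletes $Z$, or reaches a state with a braid on $Z$.

This preliminary use of BRT is necessary. Take the variables $\{Z,Z'\}$, $\{a\}$, $\{b\}$, $\{c,d,e\}$, with every label a candidate and with the additional links $Z$–$c$, $a$–$d$, $b$–$e$. The trial of $Z$ fails. But the only available cell is the useless $\{Z'\,Z\}$, and there is no braid on $Z$.

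The way a cell is formed from a variable is the same here as in [2]. The difference is that the earlier proof treats the first assertion of the trial, a general assertion and the final contradiction in turn, tracing each back to an elimination and to its cause. That approach also requires care about the order of the rules: if S fires while an ECP step is pending, the asserted label may be linked to an earlier one, and it cannot then serve as an $R_k$. Our proof examines a single variable $X$, and it uses nothing about the trial except that it fails.

The earlier proof was already short, and for this theorem alone the gain lies mainly in these omitted steps. The larger saving comes from the fact that the new proof allows $H\ne K$ at no cost, as we now show.

## V. THE CONFLUENCE OF BRAID RESOLUTION THEORIES

*A. Braids in later states*

***Corollary (stability): let $H\le K$ with $K$ quiescent. If there is a braid of length $n$ on $Z$ in $H$, and $Z$ is possible in $K$, then $Z$ is a candidate of $K$ and there is a braid of length at most $n$ on $Z$ in $K$.***

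Proof: keep all labels and links, but forget every variable except the at most $n$ variables of the given braid. In this smaller CSP, the braid is still a braid in $H$, and $K$ is still quiescent. By Theorem 2, a trial of $Z$ from $H$ fails. By Theorem 1, there is a proper braid on $Z$ in $K$. It has length at most $n$, and it is also a braid of the original CSP. Its first candidate is linked to $Z$, so $Z$ is not a value of $K$, by (Q1). qed.

This gives the stability property of [2]: in any later state, BRT followed by at most one braid of length at most $n$ eliminates $Z$ or finds a contradiction. There is no need to ask which of the left-linking, right-linking, t- or z-candidates have been asserted or deleted in the meantime.

*B. The confluence theorem*

Definition: a resolution theory has the *confluence property* if any two of its resolution paths from the same initial state can be continued to a common state, all contradictory states being identified.

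***Theorem 3 (Berthier's confluence theorem): in any finite CSP, $M_n$ has the confluence property for every $1\le n\le\infty$.***

Proof: each deletion or assertion reduces the number of candidates. We may therefore continue both paths until they reach a contradiction or no rule applies. If both end in contradictions, we are done.

Otherwise one of them ends in a quiescent state $K$ to which no rule of $M_n$ applies. The other path starts in a state $\le K$, and it stays $\le K$. For ECP and S steps, this is the Lemma. For a braid step, the deleted label cannot be possible in $K$, since stability would then make a rule of $M_n$ applicable to $K$.

So the other path ends in a state $K'\le K$, which is not contradictory by the Lemma. Exchanging the two paths gives $K\le K'$, hence $K=K'$. qed.

Finally, a complete run of the T&E procedure is a resolution path in $M_\infty$ by Theorem 1, and this path cannot be continued, by Theorem 2. By Theorem 3, T&E and $M_\infty$ therefore reach the same final state on every instance, whether or not they solve it.

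## VI. CONCLUSION

For finite CSPs with fixed binary links, the equivalence of braids and T&E follows from considering a longest proper partial braid in a quiescent state. Applying this equivalence to the variables of a single braid gives stability with no increase in length, and hence the confluence of every $M_n$. The two general theorems of [2] thus rest on one short argument. Since variables may share labels, it applies directly to the nrczt-braids of Sudoku.
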